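# The Metropolis Algorithm for Ulam's Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Saloff-Coste conjectured that the Metropolis algorithm based on random transpositions samples from the Mallows model in order $n\log n$ steps for any reasonable metric on permutations. We show that this fails for Ulam's metric at every fixed temperature, although almost all proposals are accepted. The number of steps needed from a warm start is $n^{2+o(1)}$. From an arbitrary start, polynomially many steps suffice. The slow variable is the location of the longest increasing subsequence.

## 1. INTRODUCTION

Let $\ell(\sigma)$ be the length of a longest increasing subsequence of $\sigma\in S_n$. Ulam's distance from $\sigma$ to the identity is $n-\ell(\sigma)$, the least number of cards that must be removed and reinserted to sort the deck. It is one of the standard metrics for ranked data [7, Chap. 6]. Fix $0<\theta<1$ and put $q=1/\theta$. The Mallows model for this metric is

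$$\pi(\sigma)=\frac{q^{\ell(\sigma)}}{n!\,Z_n},\qquad Z_n=\frac1{n!}\sum_\sigma q^{\ell(\sigma)}. \tag{1.1}$$

The Metropolis chain $M$ picks positions $i,j$ independently and uniformly, and forms $\sigma^{ij}$ by exchanging their entries. It moves to $\sigma^{ij}$ with probability $\min\{1,\pi(\sigma^{ij})/\pi(\sigma)\}$. Write $\beta_1$ for its second largest eigenvalue and $\|\cdot\|$ for total variation distance.

For Cayley's metric, Diaconis and Hanlon [8] showed that the corresponding chain, started at the identity, converges in order $n\log n$ steps. Diaconis and Saloff-Coste [10, Section 2.1, Remark 3] conjectured the same order for every reasonable metric. Ulam's metric looks like a favorable case, since a transposition changes it by at most 2. The correct exponent, however, is 2.

**THEOREM 1.1.** *Fix $0<\theta<1$.*

(a) *Let $\varepsilon,A>0$. For large $n$, every starting distribution $\alpha\le n^A\pi$ satisfies*
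$$\|\alpha M^m-\pi\|\le n^{-A}\qquad\text{for } m\ge n^{2+\varepsilon}.$$

(b) *There are $c,C>0$ such that, for large $n$, $1-\beta_1\le C(\log n)^8/n^2$ and some starting distribution $\alpha\le2\pi$ satisfies*
$$\|\alpha M^m-\pi\|\ge\tfrac13\qquad\text{for } m\le cn^2/(\log n)^8.$$
*Moreover, $\sum_\sigma\pi(\sigma)\|M^m_\sigma-\pi\|\to1$ if $m=o(n^2/(\log n)^8)$.*

The second result shows that no starting state traps the chain.

**THEOREM 1.2.** *Fix $0<\theta<1$. There are $c,C>0$ such that $1-\beta_1\ge cn^{-8}$, and*
$$\max_\sigma\|M^m_\sigma-\pi\|\to0\qquad\text{for } m\ge Cn^9\log n.$$

*Remarks.* 1. Rejections do not explain the delay. In equilibrium only a fraction $O(n^{-1/2})$ of the proposals are refused. Nor can better proposal probabilities restore the conjectured rate: every $\pi$-reversible chain that moves by transpositions needs at least $cn^{3/2}/(\log n)^8$ steps. Both facts are proved in Section 4.

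2. Here is the heuristic behind the exponent. Under $\pi$, a longest increasing subsequence resembles an elastic string with order $\sqrt n$ beads. Each bead is touched once in order $n$ steps, and a string with $L$ beads relaxes after order $L^2$ moves per bead.

3. Earlier rigorous results concern other metrics. Jiang [16] proved cutoff from the identity for Cayley's metric. Kendall's metric with adjacent transpositions is treated in [2, 9]. For Spearman's two distances, Zhong [23] analyzes hit and run algorithms and gives lower bounds for the Metropolis chain. Sampling from (1.1) is discussed in [15], and Börjes, Schawe, and Hartmann [3] run this Metropolis chain to compute large deviations of $\ell$ numerically. We know of no earlier polynomial upper bound for $M$, and no lower bound beyond order $n\log n$.

4. The measure (1.1) lives in the upper tail of $\ell$, studied by Seppäläinen [19] and by Deuschel and Zeitouni [6]. Diffusive fluctuations of optimal paths in the upper tail were established for related models by Basu and Ganguly [1] and by Ganguly, Hegde, and Zhang [12]. We derive the static estimates we need directly.

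Section 2 estimates the normalizing constant. Section 3 shows that all nearly longest subsequences stay together, and that the weight $q^\ell$ can be cut into independent factors.

Section 4 proves the lower bound. Section 5 proves Theorem 1.2 by a path argument.

Section 6 starts from this polynomial bound at small scales and improves it by induction to Theorem 1.1(a). The last section says what remains open.

Throughout, $c$ and $C$ are positive constants that depend only on $\theta$ and on any subscripts shown. They may change from line to line.

## 2. THE NORMALIZING CONSTANT

Set
$$a=(q^{1/2}-q^{-1/2})^2,\qquad \kappa=\frac q{q-1},\qquad \Lambda=2\sqrt a,\qquad \Lambda'=4(q^{1/4}-q^{-1/4}).$$
Then $\Lambda'<\Lambda$. We use the Laguerre values
$$W^{(p)}_k=[z^k]\,(1-z)^{-p-1}e^{az/(1-z)},\qquad W_k=W_k^{(0)}=\sum_j\binom kj\frac{a^j}{j!}.$$
Perron's formula [20, Theorem 8.22.3] says that, for fixed $p$,
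$$W_k^{(p)}\sim c_0\,(k/a)^{p/2}k^{-1/4}e^{\Lambda\sqrt k}, \tag{2.1}$$
where $c_0>0$ depends only on $a$.

Let $\lambda$ be the Robinson–Schensted shape of a uniform element of $S_k$. Then $\lambda_1=\ell$, and $\lambda_1+\lambda_2$ is the largest total size of two disjoint increasing subsequences [14]. Put $Y_k=Eq^{(\lambda_1+\lambda_2)/2}$. Both $Y_k$ and $Z_k$ are nondecreasing in $k$.

**LEMMA 2.1.** *We have $Y_k\le Ce^{\Lambda'\sqrt k}$ and $0\le\kappa W_k-Z_k\le CY_k$. In particular,*
$$Z_k\sim\kappa c_0k^{-1/4}e^{\Lambda\sqrt k}. \tag{2.2}$$

*Proof.* Let the size of the permutation be Poisson with mean $\xi$. Borodin, Okounkov, and Olshanski [4] show that $\{\lambda_i-i\}_{i\ge1}$ is then a determinantal process on $\mathbb Z$. Its kernel is $\sum_{s\ge1}J_{x+s}J_{y+s}$, where $J_x=J_x(2\sqrt\xi)$ is the Bessel function. For $b>1$, the Bessel addition formula gives
$$E\sum_ib^{\lambda_i-i}=\frac1{b-1}\sum_{x\in\mathbb Z}b^xJ_x^2=\frac{I_0\big(2\sqrt\xi\,(b^{1/2}-b^{-1/2})\big)}{b-1}. \tag{2.3}$$

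Take $b=q$, multiply by $qe^\xi$, and compare coefficients of $\xi^k$. For permutations of fixed size $k$ this yields $E\sum_iq^{\lambda_i-i+1}=\kappa W_k$. The term $i=1$ is $Z_k$. The other terms total at most $CEq^{\lambda_2}\le CY_k$.

The kernel is symmetric, so the two-point function is at most the product of the one-point functions. Thus (2.3) with $b=\sqrt q$ bounds the Poisson average of $Y_k$ by $Ce^{\Lambda'\sqrt\xi}$. Now take $\xi=k$. A Poisson variable of mean $k$ is at least $k$ with probability at least $\frac12$, so monotonicity finishes the proof. ∎

Let $X$ be binomial with parameters $(r,t)$. Write $Z(r,t)$, $Y(r,t)$, $W(r,t)$ for the means of $Z_X$, $Y_X$, $W_X$. Then
$$W(r,t)=\sum_j\binom rj\frac{(at)^j}{j!},\qquad\sum_{r\ge0}W(r,t)z^r=\frac{e^{atz/(1-z)}}{1-z}. \tag{2.4}$$
With $v=\sqrt{1+rt}$ we have $\sqrt X\le v/2+X/(2v)$. The binomial generating function therefore gives
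$$Ee^{b\sqrt X}\le C_be^{b\sqrt{rt}}\qquad(b>0). \tag{2.5}$$
It follows that
$$Z(r,t)\le\kappa W(r,t)\le Ce^{\Lambda\sqrt{rt}},\qquad \kappa W(r,t)-Z(r,t)\le CY(r,t)\le Ce^{\Lambda'\sqrt{rt}}. \tag{2.6}$$

## 3. LONG INCREASING SUBSEQUENCES

### 3.1. Localization

Give the letters $y=1,\dots,k$ independent uniform *levels* $x_y\in[0,1]$. Listing the letters by level gives a permutation $\sigma$. Let $T=\ell(\sigma)$, and let $\mu$ be the measure with density $q^T/Z_k$. Under $\mu$, the permutation $\sigma$ has law (1.1). Put $L=\sqrt k$.

A *site* is a pair $u=(r,t)\in\{0,\dots,k\}\times[0,1]$. Sites are ordered coordinatewise, and the extreme sites are $o=(0,0)$ and $o'=(k,1)$. A *path* is a set of points $(y,x_y)$ increasing in both coordinates. Its *nodes* are its points together with $o$ and $o'$. A path with $T$ points is a *geodesic*.

For $u=(r,t)\le v=(r',t')$, let $T(u,v)$ be the largest size of a path in the box $(u,v]=(r,r']\times(t,t']$. Set
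$$|v-u|=\frac{r'-r}L+L(t'-t),\qquad\delta(u,v)=\Big(\sqrt{(r'-r)/L}-\sqrt{L(t'-t)}\Big)^2.$$
Thus $|o'-o|=2L$ and $2\sqrt{(r'-r)(t'-t)}=|v-u|-\delta(u,v)$.

For $o=u_0\le u_1\le\dots\le u_{p+1}=o'$, define the *slack*
$$s(u_1,\dots,u_p)=T-\sum_iT(u_{i-1},u_i)\ge0.$$
Put $s=\infty$ if the sites are not in this order. Say that a path *passes* $u$ if it lies in $(o,u]\cup(u,o']$. The slack is the deficit of a best path passing all the $u_i$.

The boxes $(u_{i-1},u_i]$ involve disjoint sets of letters. By independence, (2.2), and (2.6),
$$E_\mu q^{-s(u_1,\dots,u_p)}=\frac1{Z_k}\prod_iZ(u_i-u_{i-1})\le C_pL^{1/2}\exp\Big(-\frac\Lambda2\sum_i\delta(u_{i-1},u_i)\Big). \tag{3.1}$$

Call a path *long* if it has at least $T-h$ points. Let $G=G(h,H)$ be the event that both of the following hold.

(G1) Consecutive common nodes $u,v$ of any two long paths, possibly equal, satisfy $|v-u|\le H$.

(G2) Any two nodes $u\le v$ of a long path satisfy $\delta(u,v)\le H$.

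The next lemma rests on the fact that two disjoint long connections cost more than one, as in Ornstein–Zernike theory [5].

**LEMMA 3.1.** $\mu(G^c)\le Ck^3q^he^{-cH}$.

*Proof.* There are at most $(k+2)^2$ choices of $u,v$ among the letters and the two extreme sites. Fix one, and condition on the levels of $u$ and $v$ under the untilted measure. Omit the points $u,v$ themselves. Let $T_1$ and $T_3$ be the largest sizes of paths in $(o,u]$ and $(v,o']$. Let $T_2$ be the largest total size of two disjoint paths in $(u,v]$. These three variables are independent.

If (G1) fails at $u,v$, averaging the sizes of the two paths gives $T\le h+2+T_1+T_2/2+T_3$. The conditional expectation of $q^T$ on this event is therefore at most
$$q^{h+2}Z(u)\,Y(v-u)\,Z(o'-v)\le Cq^he^{\Lambda L-(\Lambda-\Lambda')H/2}.$$
For (G2), use a single path in the middle box. This replaces $Y$ by $Z$ and gives $Cq^he^{\Lambda L-\Lambda H/2}$. Sum over the choices and divide by $Z_k$. ∎

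Call levels $t_1<\dots<t_p$ *separated* if consecutive members of $0,t_1,\dots,t_p,1$ differ by more than $2H/L$. For a path $\gamma$, let $\gamma(t)$ be the first coordinate of its last node of level at most $t$.

**LEMMA 3.2.** *The following hold on $G$.*

(a) *If $\gamma$ is a geodesic, $0<t<1$, and $s(r,t)\le h$, then $|r-\gamma(t)|\le HL$.*

(b) *For sites $u_1,\dots,u_p$ at separated levels,*
$$\Big|q^{-s(u_1,\dots,u_p)}-\prod_iq^{-s(u_i)}\Big|\le q^{-h}.$$

*Proof.* (a) A best path $\gamma'$ passing $u=(r,t)$ is long. Let $v^-,v^+$ be the consecutive common nodes of $\gamma$ and $\gamma'$ whose levels satisfy $t^-\le t<t^+$. Both $r$ and $\gamma(t)$ lie between the first coordinates of $v^-$ and $v^+$. Now use (G1).

(b) It suffices to show that $s(u_1,\dots,u_p)=\sum s(u_i)$ whenever either side is at most $h$. Fix a geodesic $\gamma$.

Suppose $\sum s(u_i)\le h$, and construct $\gamma_i'$ and $v_i^\pm$ as in (a). Separation gives $u_i\le v_i^+\le v_{i+1}^-\le u_{i+1}$. The geodesic $\gamma$ is optimal between any two of its nodes. So the piece of $\gamma_i'$ between $v_i^-$ and $v_i^+$ is shorter than that of $\gamma$ by at most $s(u_i)$. Substituting all these pieces into $\gamma$ shows that $s(u_1,\dots,u_p)\le\sum s(u_i)$.

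Suppose $s(u_1,\dots,u_p)\le h$, and let $\gamma'$ be a best path passing all the sites. It shares a node with $\gamma$ strictly between each two successive levels $t_i$. Cut both paths there into $p$ pieces. Substituting only the $i$th piece of $\gamma'$ into $\gamma$ gives a path passing $u_i$. Adding the deficits shows that $\sum s(u_i)\le s(u_1,\dots,u_p)$. Together the two implications give the claim. ∎

### 3.2. The Cost of a Cut

For the rest of this section take $h=(\log k)^2$ and $H=(\log k)^3$. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(k^{-A})$ for every $A$. Thus $q^{-h}$ and $\mu(G^c)$ are negligible. Define
$$\phi(t)=\frac{\sqrt a}{\kappa L}\sum_{r=0}^kq^{-s(r,t)}.$$
Multiplying $q^T$ by $\phi(t)$ turns it into a sum of weights that factor across level $t$. On $G$, Lemma 3.2(a) gives $\phi(t)\le CH$.

**LEMMA 3.3.** *For fixed $p$, uniformly over separated levels,*
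$$E_\mu\prod_{i=1}^p\phi(t_i)=\rho_p+\mathrm{neg},\qquad\text{where }\ \rho_p=\Big(\frac{\sqrt a}L\Big)^p\frac{W_k^{(p)}}{W_k}=1+o(1).$$

*Proof.* By Lemma 3.2(b) and (3.1), the left side is
$$\Big(\frac{\sqrt a}{\kappa L}\Big)^p\frac1{Z_k}\sum_{r_1\le\dots\le r_p}\ \prod_{i=1}^{p+1}Z(u_i-u_{i-1})+\mathrm{neg}.$$
Each $|u_i-u_{i-1}|$ exceeds $2H$. By (2.6) and Lemma 2.1, replacing every $Z$ by $\kappa W$ makes a negligible error. By (2.4), the sum of $\prod W(u_i-u_{i-1})$ is exactly $W^{(p)}_k$, whatever the levels. Finally, $\rho_p\to1$ by (2.1). ∎

The next result says that a cut made at a random level hardly changes $\mu$.

**PROPOSITION 3.4.** *Fix a closed interval $\mathcal I\subset(0,1)$ of positive length. Outside a set of negligible $\mu$-measure, the average of $\phi$ over $\mathcal I$ is within $L^{-1/5}$ of $1$.*

*Proof.* Put $F(z)=(1-z)^{-1}e^{az/(1-z)}$ and $\zeta=\sqrt a/(L(1-z))$. Expanding the product and using Lemma 3.3 gives, for separated levels,
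$$E_\mu\prod_{i=1}^p(\phi(t_i)-1)=W_k^{-1}\,[z^k]\,(\zeta-1)^pF(z)+\mathrm{neg}.$$
On the circle $|z|=1-\sqrt a/L$ we have $\operatorname{Re}(1/\zeta)\ge1$. Hence $|\zeta|\le1$ and $\operatorname{Re}\zeta\le1-|1-\zeta|^2$. It follows that
$$|z^{-k}F(z)|\le CL\exp\big(\Lambda L-\sqrt aL|1-\zeta|^2\big).$$
Cauchy's estimate now yields
$$\Big|E_\mu\prod_{i=1}^p(\phi(t_i)-1)\Big|\le C_pL^{(3-p)/2}. \tag{3.2}$$

Take $R=\lfloor\sqrt L\rfloor$ levels in $\mathcal I$ with spacing $|\mathcal I|/R$. They are separated for large $k$. The variables $X_j=(\phi(t_j)-1)1_G$ are bounded by $b=CH$. Given the configuration, let the $X_j'\in\{-b,b\}$ be independent with means $X_j$.

Expand $E(\sum X_j')^{2p}$. There are at most $C_pR^{p+d/2}$ terms in which exactly $d$ indices occur an odd number of times. By (3.2), each has expectation at most $C_pb^{2p}L^{(3-d)/2}$. Jensen's inequality gives
$$E_\mu\Big(\frac1R\sum_jX_j\Big)^{2p}\le C_pb^{2p}L^{3/2}R^{-p}.$$
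Averaging over translates of the $R$ levels gives the same bound for the average of $(\phi-1)1_G$ over $\mathcal I$. Apply Markov's inequality with $p$ arbitrarily large. ∎

## 4. THE LOWER BOUND

We use an averaged height of the geodesic as a test function, in the spirit of Wilson's bounds for lattice paths [22].

In this section $k=n$, $h=4$, and $H=C_1\log n$, with $C_1$ chosen so that $\mu(G^c)\le n^{-5}$. Let $t_{(1)}<\dots<t_{(n)}$ be the ordered levels of the letters. Their law is unaffected by the tilt. So the event
$$G'=G\cap\Big\{\max_j|t_{(j)}-j/n|\le H/L\Big\}$$
has probability at least $1-2n^{-5}$ for large $n$.

Call $\sigma$ *regular* if it arises from some configuration in $G'$. In a regular permutation, consecutive common nodes of long paths differ by at most $HL$ in value and $3HL$ in position. Here $o$ and $o'$ have positions $0$ and $n$.

Let $\Gamma(t)$ be the minimum of $\gamma(t)$ over all geodesics. Equivalently, it is the least $r$ with $s(r,t)=0$. The number $\Gamma_j=\Gamma(t_{(j)})$ depends only on $\sigma$. Define
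$$f(\sigma)=\text{the average of }\Gamma_j\text{ over }\ \frac n2\le j\le\frac n2+\frac n{(\log n)^2}.$$

**LEMMA 4.1.** *For fixed $\varepsilon>0$, uniformly in $b$,*
$$\pi\big(|f-b|\le\varepsilon n^{3/4}\big)\le C\varepsilon+o(1).$$

*Proof.* By (G2), the increments between nodes of a geodesic satisfy
$$|\Delta r-n\Delta t|\le2n^{3/4}\sqrt{H\Delta t}+HL.$$
Combine this with (G1) and Lemma 3.2(a). On $G'$ we find that $n/4\le\Gamma(\frac12)\le3n/4$, and that $f-\Gamma(\frac12)$ is within $O(n^{3/4}/\sqrt{\log n})$ of a deterministic number. So it suffices to prove
$$\mu\big(\Gamma(\tfrac12)=r\big)\le Cn^{-3/4}\qquad\text{for } n/4\le r\le3n/4. \tag{4.1}$$

Put $t=\frac12$, $u=(r,t)$, and $u^-=(r-1,t)$. If $\Gamma(t)=r$, then $s(u)=0<s(u^-)$. This forces $T(o,u)=T(o,u^-)+1$. Therefore
$$q^T1_{\{\Gamma(t)=r\}}\le\kappa\big(q^{T(o,u)}-q^{T(o,u^-)}\big)q^{T(u,o')}.$$
The probability in (4.1) is thus at most $\kappa\,(Z(u)-Z(u^-))\,Z(o'-u)/Z_n$.

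From (2.4),
$$W(r,t)\le I_0(2\sqrt{art}),\qquad W(r,t)-W(r-1,t)\le\sqrt{at/r}\;I_1(2\sqrt{art}).$$
Both Bessel functions are at most $Cz^{-1/2}e^z$ at $z>0$. With (2.2) and (2.6), the probability is at most $Cn^{-3/4}\cdot n^{-1/4}\cdot n^{1/4}$. ∎

**LEMMA 4.2.** *If $\sigma$ and $\sigma'$ are regular and differ by a transposition, then $|f(\sigma)-f(\sigma')|\le C(\log n)^4$.*

*Proof.* Fix a position $j<n$. Let $\gamma$ and $\gamma'$ be geodesics of $\sigma$ and $\sigma'$ that attain $\Gamma_j(\sigma)$ and $\Gamma_j(\sigma')$. Delete from $\gamma'$ any entries in the two exchanged positions. What remains is a path of $\sigma$ with at least $\ell(\sigma)-4$ points, so it is long.

Consider the consecutive common nodes of this path and $\gamma$ whose positions satisfy $j^-\le j<j^+$. Both $\Gamma_j(\sigma)$ and $\Gamma_j(\sigma')$ lie between the values of these nodes. So they differ by at most $HL$.

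Suppose also that $j$ is farther than $3HL$ from both exchanged positions. Then $\sigma$ and $\sigma'$ agree from $j^-$ to $j^+$. The pieces of $\gamma$ and $\gamma'$ between the two nodes can replace each other, so they have equal size. Substituting the piece of $\gamma$ into $\gamma'$ shows that $\Gamma_j(\sigma')\le\Gamma_j(\sigma)$. Equality follows by symmetry.

Hence $\sum_{j<n}|\Gamma_j(\sigma)-\Gamma_j(\sigma')|\le CH^2n$, which gives the result. ∎

*Proof of Theorem 1.1(b).* Call a position *active* if some geodesic uses it. By (2.1), (2.4), and (2.6), the expected number of active positions is at most
$$\frac q{Z_n}\sum_{y=1}^n\int_0^1Z(y-1,t)\,Z(n-y,1-t)\,dt\le\frac{q\kappa^2W^{(1)}_{n-1}}{Z_n}\le C\sqrt n. \tag{4.2}$$

If neither exchanged position is active, before or after a step, then the set of geodesics does not change. Let $(\sigma_m)$ be the stationary chain. By (4.2) and reversibility, $f(\sigma_1)\ne f(\sigma_0)$ with probability at most $Cn^{-1/2}$. Since $0\le f\le n$, irregular states contribute $O(n^{-3})$ to the mean square increment. Lemma 4.2 now gives
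$$E\big(f(\sigma_m)-f(\sigma_0)\big)^2\le mE\big(f(\sigma_1)-f(\sigma_0)\big)^2\le Cmn^{-1/2}(\log n)^8. \tag{4.3}$$
The first inequality follows from the spectral theorem and $1-\beta^m\le m(1-\beta)$ on $[-1,1]$.

Lemma 4.1 gives $\operatorname{var}(f)\ge cn^{3/2}$. With (4.3), this proves the eigenvalue bound.

Next let $b$ be a median of $f$, and let $\alpha$ be $\pi$ conditioned on $f\ge b$. For small fixed $\varepsilon$, Lemma 4.1 shows that the set $\{f<b-\varepsilon n^{3/4}\}$ has $\pi$-measure at least $5/12$. By (4.3), its measure under $\alpha M^m$ is at most $1/12$ when $m\le cn^2/(\log n)^8$.

For the last assertion, test $M_\sigma^m-\pi$ on the set $\{|f-f(\sigma)|\le\varepsilon n^{3/4}\}$. The average over $\sigma$ is at least $1-C\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. ∎

*Remark.* A proposal can be refused only if it touches an active position, so (4.2) bounds the rejection rate. For any $\pi$-reversible chain moving by transpositions, (4.3) holds without the factor $n^{-1/2}$. This proves Remark 1 of the introduction.

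## 5. A POLYNOMIAL BOUND

The induction in Section 6 needs a slightly larger family of measures. For $1\le k\le n$, let $\pi_{n,k}$ be the measure on $S_n$ proportional to $q^{\ell_k}$. Here $\ell_k$ is the length of a longest increasing subsequence made of letters at most $k$. With expectations under $\pi_{n,k}$, put
$$\nabla_{ij}f(\sigma)=f(\sigma^{ij})-f(\sigma),\qquad\mathcal D_i(f)=\frac1n\sum_jE(\nabla_{ij}f)^2,\qquad\mathcal D(f)=\frac12\sum_i\mathcal D_i(f).$$

A transposition changes the weight by a factor of at most $q^2$. So for $k=n$ the Dirichlet form $\mathcal E(f)=\langle(I-M)f,f\rangle$ satisfies
$$\mathcal D(f)\le q^2n\,\mathcal E(f). \tag{5.1}$$
Writing $(ij)=(il)(jl)(il)$ and averaging over $l$ gives
$$E(\nabla_{ij}f)^2\le C\big(\mathcal D_i(f)+\mathcal D_j(f)\big). \tag{5.2}$$
The same inequality holds when transpositions are indexed by letters instead of positions. The total $\mathcal D(f)$ is the same under either indexing.

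**PROPOSITION 5.1.** *Under $\pi=\pi_{n,n}$, every $f$ satisfies $\operatorname{var}(f)\le Cn^7\mathcal D(f)$.*

*Proof.* We put two independent samples corner to corner and slide a window along their geodesics from one to the other. The motion resembles the reptation of a polymer [21].

Draw a uniform $\omega\in S_{4n}$ as the points $(i,\omega(i))$. Use the notation $(u,v]$ and $T(u,v)$ for $u,v\in\{0,\dots,4n\}^2$. Set $o=(0,0)$, $z=(2n,2n)$, and $o'=(4n,4n)$. The *pattern* of a set of points is the permutation given by their relative order.

Let $\Omega$ be the event that $(o,z]$ contains $n$ points, in which case so does $(z,o']$. Then
$$P(\Omega)=\binom{2n}n^2\Big/\binom{4n}{2n}\ge cn^{-1/2}.$$
Let $Q$ have density $1_\Omega\, q^{T(o,z)+T(z,o')}/(P(\Omega)Z_n^2)$. Under $Q$, the patterns in the two boxes are independent with law $\pi$.

Choose a monotone lattice route with unit steps from $o$ to $z$, through the points of a geodesic of $(o,z]$. Every $u$ on it satisfies $T(o,u)+T(u,z)\ge T(o,z)-1$. Choose a route from $z$ to $o'$ in the same way.

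Start with $(u,v)=(o,z)$ and advance $u$ along the first route. Whenever $(u,v]$ loses a point, advance $v$ along the second route until it gains one. This is possible because $(u,o']$ always contains at least $n$ points. We obtain at most $4n+1$ distinct sets of $n$ points, the *windows*. The first consists of the points of $(o,z]$, and the last of those of $(z,o']$.

Each window comes from the previous one by deleting its leftmost or lowest point and inserting another point. Let $F(\sigma)$ be the maximum of $(f(\sigma)-f(\sigma'))^2$ over patterns $\sigma'$ obtainable from $\sigma$ in this way. By the Cauchy–Schwarz inequality,
$$2\operatorname{var}(f)\le4n\,E_Q\sum_{\text{windows}}F(\text{pattern of the window}). \tag{5.3}$$

Call a lattice rectangle $R$ *tight* if it contains exactly $n$ points and is their bounding box. Three sides of a tight rectangle determine the fourth, so there are at most $(4n)^3$ of them. Let $\omega_R$ be the pattern in $R$. Let $S_R$ be the sum of the largest path sizes in $R$, strictly southwest of $R$, and strictly northeast of $R$. Then $S_R\le\ell(\omega)$. If $R$ is the bounding box of a window $(u,v]$, the choice of routes gives
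$$T(o,z)+T(z,o')\le T(o,u)+T(u,v)+T(v,o')+2\le S_R+2.$$

The points outside $R$ determine whether $R$ is tight, and given them $\omega_R$ is uniform. The expectation in (5.3) is therefore at most
$$\frac{q^2}{P(\Omega)Z_n^2}\sum_RE\big[q^{S_R}F(\omega_R);\,R\text{ tight}\big]=\frac{q^2E_\pi F}{P(\Omega)Z_n^2}\sum_RE\big[q^{S_R};\,R\text{ tight}\big].$$
The last sum is at most $(4n)^3Z_{4n}$, and $Z_{4n}/Z_n^2\le Cn^{1/4}$ by (2.2). Hence $\operatorname{var}(f)\le Cn^5E_\pi F$.

It remains to show that $E_\pi F\le Cn^2\mathcal D(f)$. For $\tau\in S_{n-1}$, the insertions of one entry into $\tau$ are indexed by an $n\times n$ grid of positions and values. Their weights agree within a factor $q$. Neighbors in the grid differ by a transposition of adjacent positions or of adjacent values. The squared oscillation of $f$ on the grid is at most $2n$ times the sum of its squared differences along grid edges.

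Each $\tau$ arises from at most $2n$ permutations by deleting the leftmost or lowest point. Also, a permutation with one marked position or value determines $\tau$ and the grid point. Thus $E_\pi F$ is at most $Cn^2$ times the sum of $E(\nabla f)^2$ over transpositions of adjacent positions and adjacent values. By (5.2), this sum is at most $C\mathcal D(f)$. ∎

*Proof of Theorem 1.2.* Proposition 5.1 and (5.1) give the eigenvalue bound. The chain holds with probability at least $1/n$, so all its eigenvalues are at least $-1+2/n$. The standard spectral bound [10, (4.1)] then gives $4\|M_\sigma^m-\pi\|^2\le n!\,q^n(1-cn^{-8})^{2m}$. ∎

**PROPOSITION 5.2.** *Under $\pi_{n,k}$, every $f$ satisfies $\operatorname{var}(f)\le Ck^8\mathcal D(f)$, uniformly in $n\ge k$.*

*Proof.* Let $\omega\in S_n$ be uniform, and let $\tau$ be independent with law $\pi_{k,k}$. Rearrange the letters $1,\dots,k$ of $\omega$ into the order $\tau$. The result $\sigma=\sigma(\omega,\tau)$ has law $\pi_{n,k}$.

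The conditional mean $E[f\mid\omega]$ depends only on the positions of the letters greater than $k$. So $g=f-E[f\mid\omega]$ is a function of $\sigma$. Proposition 5.1 and the letter form of (5.2) give $Eg^2\le Ck^7\mathcal D(f)$.

The random transposition walk has spectral gap $2/n$ [11]. By independence of $\omega$ and $\tau$,
$$\operatorname{var}(f)\le Eg^2+E\operatorname{var}(f\mid\tau)\le Eg^2+\frac1{2n}\sum_{i<j}E\big(f(\sigma(\omega^{ij},\tau))-f(\sigma)\big)^2.$$

Let $\Omega_{ij}$ be the event that position $i$ or $j$ holds a letter at most $k$. Off $\Omega_{ij}$, we have $\sigma(\omega^{ij},\tau)=\sigma^{ij}$. On $\Omega_{ij}$, these two permutations also lie in $\Omega_{ij}$ and differ only in the order of the letters $1,\dots,k$. Their laws are at most $q^2\pi_{n,k}$. So the mean square difference of their $f$-values is at most $CE[g^2;\Omega_{ij}]$.

Since $\sum_{i<j}1_{\Omega_{ij}}\le kn$, we obtain $\operatorname{var}(f)\le\mathcal D(f)+CkEg^2$. ∎

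## 6. THE SHARP UPPER BOUND

### 6.1. Induction on Scales

Say that $(n,k)$ has *property* $(B,\eta)$ if, under $\pi_{n,k}$,
$$\operatorname{var}(f)\le B\,\mathcal D(f)+\eta\qquad\text{whenever }|f|\le1.$$
This is a weak Poincaré inequality in the sense of Röckner and Wang [18]. Induction on scales is a familiar route to diffusive gaps; see Lu and Yau [17]. The difficulty here is that $\ell$ is not a sum of local terms. The cuts of Section 3.2 supply the missing independence.

Fix $0<\varepsilon<1$ and an integer $K\ge4$. Let $N\to\infty$, with $N^\varepsilon\le k\le n\le N$. Negligible quantities are then $O(N^{-A})$ for every $A$. They and the terms $o(1)$ may depend on $K$ and $\varepsilon$, but are uniform in $k$, $n$, and $f$. *Constants written $C$ do not depend on $K$ or $\varepsilon$.*

**PROPOSITION 6.1.** *Suppose that $(n',k')$ has property $(B,\eta)$ whenever $k'\le n'\le N$ and $k'\le7k/K^2$. Then, for large $N$, $(n,k)$ has property*
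$$\big(CK^2B,\ \ CK^3\eta+(1+B)\,\mathrm{neg}\big).$$

*Proof of Theorem 1.1(a).* By Proposition 5.2, all pairs with $k\le N^\varepsilon$ have property $(CN^{8\varepsilon},0)$. Choose $K$ so that the constant of Proposition 6.1 satisfies $CK^2\le(K^2/7)^{1+\varepsilon}$.

Each use of that proposition enlarges the range of $k$ by a factor $K^2/7$. After at most $1+\log N/\log(K^2/7)$ uses we reach $(N,N)$, with $B\le C_KN^{1+9\varepsilon}$. The errors have been multiplied by at most a fixed power of $N$, so they remain negligible. Writing $n$ for $N$ and using (5.1), we get
$$\operatorname{var}_\pi(f)\le n^{2+10\varepsilon}\mathcal E(f)+\mathrm{neg}\qquad(|f|\le1). \tag{6.1}$$

Let $m_0=\lceil n^{2+10\varepsilon}\rceil$. For large $n$, we have $(1-\beta)\beta^{2m_0}\le1/(2m_0)$ on $[-1+2/n,1]$. Hence $\mathcal E(M^{m_0}f)\le\operatorname{var}(f)/(2m_0)$. Applying (6.1) to $M^{m_0}f$ gives
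$$\operatorname{var}(M^{m_0}f)\le\tfrac12\operatorname{var}(f)+\mathrm{neg}.$$
So $\operatorname{var}(M^mf)$ is negligible once $m\ge m_0\lceil(\log n)^2\rceil$.

Take $f=n^{-A}\alpha/\pi$. Then $2\|\alpha M^m-\pi\|\le n^A\operatorname{var}(M^mf)^{1/2}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

The rest of this section proves Proposition 6.1. Fix $f$ with $|f|\le1$.

### 6.2. Inserting the Cuts

Use the setting of Section 3.2, and give the letters $k+1,\dots,n$ independent uniform levels as well. Then $\mu$ induces $\pi_{n,k}$, and $f$ becomes a function of $x=(x_1,\dots,x_n)$.

For separated levels $t=(t_1,\dots,t_p)$, let $\nu_t$ be the probability measure on pairs $(x,r)$ proportional to
$$q^{-s(u_1,\dots,u_p)}\,\mu(dx),\qquad u_i=(r_i,t_i).$$
Its density with respect to the untilted measure is proportional to $\prod_iq^{T(u_{i-1},u_i)}$.

Put $\Psi_t=1_G\prod_i\phi(t_i)$, so that $\Psi_t\le(CH)^p$. By Lemmas 3.2 and 3.3, for bounded functions $g$ of $x$,
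$$E_{\nu_t}g=\rho_p^{-1}E_\mu[g\Psi_t]+\mathrm{neg}. \tag{6.2}$$
In particular, events of negligible $\mu$-measure have negligible $\nu_t$-measure.

Now take $p=K-1$, and let the $t_i$ be independent and uniform on
$$\mathcal I_i=\big[(i-\tfrac14)/K,\ (i+\tfrac14)/K\big].$$
Write $E_t$ for the average over these levels.

**LEMMA 6.2.** $\operatorname{var}_\mu(f)\le2E_t\operatorname{var}_{\nu_t}(f)+\mathrm{neg}$.

*Proof.* Let $g=f-E_\mu f$. By Proposition 3.4, $E_t\Psi_t=1+o(1)$ outside a set of negligible measure. So
$$E_tE_{\nu_t}g^2\ge(1-o(1))E_\mu g^2-\mathrm{neg}.$$
It remains to bound $E_t(E_{\nu_t}g)^2$. Let $t'$ be an independent copy of $t$, and take inner products in $L^2(\mu)$. The Cauchy–Schwarz inequality in $L^2(\mu\times\mu)$ gives
$$E_t\langle g,\Psi_t\rangle^2=E_t\langle g,\Psi_t-1\rangle^2\le E_\mu g^2\,\Big(E_{t,t'}\langle\Psi_t-1,\Psi_{t'}-1\rangle^2\Big)^{1/2}.$$
If the $2p$ levels are separated, the last inner product is $\rho_{2p}-2\rho_p+1+\mathrm{neg}=o(1)$. They fail to be separated with probability at most $C_KH/L$, and the inner product is always at most $(CH)^{2p}$ in absolute value. The right side is therefore $o(1)E_\mu g^2$. Now use (6.2). ∎

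### 6.3. The Coarse Variables

Fix $t$. Put $t_0=0$, $t_K=1$, and $d_i=t_i-t_{i-1}$, so that $1/(2K)\le d_i\le3/(2K)$. Give letter $y$ the *label* $\chi_y=i$ if $x_y\in(t_{i-1},t_i]$.

For $1\le i<K$, let $\mathcal G_i$ be the sigma-field generated by the $r_j$ with $j\ne i$, the set of letters with label $i$ or $i+1$, and the levels of all the other letters. Set
$$V_i(t)=E_{\nu_t}\operatorname{var}_{\nu_t}(f\mid\mathcal G_i).$$

**LEMMA 6.3.** *Uniformly in $t$, we have $\operatorname{var}_{\nu_t}(f)\le CK^2\sum_iV_i(t)+\mathrm{neg}$.*

*Proof.* We first show that the law of $(\chi,r)$ is close to a product measure. Let $k_i$ be the number of letters in $(r_{i-1},r_i]$ with label $i$, where $r_0=0$ and $r_K=k$. The law of $(\chi,r)$ is proportional to
$$\prod_yd_{\chi_y}\prod_iZ_{k_i}. \tag{6.3}$$
Call $(\chi,r)$ *typical* if, for every $i$ and every interval $J$ of letters,
$$|r_i-kt_i|\le L^{3/2}\log k,\qquad\big|\#\{y\in J:\chi_y=i\}-d_i|J|\big|\le\sqrt{|J|}\,\log k. \tag{6.4}$$

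If the first condition fails, some $\delta(u_{j-1},u_j)$ is at least $(\log k)^2/(4K^2)$. By (3.1), this has negligible probability.

The failure $\Omega$ of the second condition has negligible untilted probability, by Hoeffding's inequality. For fixed $r$ the $k_i$ are independent binomials under the untilted measure. So (2.5) and the Cauchy–Schwarz inequality give
$$E\Big[\prod_iZ_{k_i};\,\Omega\Big]\le C_Ke^{\Lambda L}P(\Omega)^{1/2}.$$
Summing over $r$ and normalizing costs only a power of $k$. Thus $\nu_t(\Omega)$ is negligible too.

Let $b_i$ be $r_i-kt_i$ plus an independent uniform variable on $[0,1)$, and put $b_0=b_K=0$. Write
$$\Delta_i=b_i-b_{i-1},\qquad J_i=(kt_{i-1},kt_i],\qquad\xi_i=\#\{y\in J_i:\chi_y=i\}-kd_i^2.$$
On the typical set, $k_i=kd_i^2+d_i\Delta_i+\xi_i+O(L^{3/4}(\log k)^2)$. Taylor expansion gives
$$\sqrt{k_i}=Ld_i+\frac{\Delta_i}{2L}+\frac{\xi_i}{2Ld_i}-\frac{\Delta_i^2}{8L^3d_i}+o(1).$$

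Insert this into (6.3), using (2.2) and $\sum\Delta_i=0$. On the typical set, the density of $(\chi,b)$ is $1+o(1)$ times a constant multiple of the following probability measure $\tilde\nu$. Under $\tilde\nu$, the labels $\chi_y$ and the vector $b$ are all independent, with
$$\tilde\nu(\chi_y=i)\propto d_i\exp\Big(\frac{\Lambda\,1_{\{y\in J_i\}}}{2Ld_i}\Big),\qquad\tilde\nu(db)\propto\exp\Big(-\sum_i\frac{\Lambda\Delta_i^2}{8L^3d_i}\Big)\,db.$$
Thus $b$ is a Brownian bridge of variance $4L^3/\Lambda$ per unit time, sampled at the $t_i$. The label probabilities are $d_i+O(1/L)$ for $y\le k$, and exactly $d_i$ otherwise. So the atypical set is negligible under $\tilde\nu$ as well, and the constant multiple is $1+o(1)$.

Next let $\mathcal C_i$ be generated by the $b_j$ with $j\ne i$ and by the labels, with $i$ and $i+1$ identified. We claim that
$$\operatorname{var}_{\tilde\nu}(g)\le CK^2\sum_iE_{\tilde\nu}\operatorname{var}_{\tilde\nu}(g\mid\mathcal C_i). \tag{6.5}$$

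For a function of one label, the left side is at most $K\sum_i(g(i+1)-g(i))^2$. The $i$th conditional variance has mean at least $c(g(i+1)-g(i))^2/K$. For a linear function $g=\sum v_ib_i$, the left side is at most $CKL^3\sum v_i^2$. The $i$th conditional variance is at least $cL^3v_i^2/K$. So (6.5) holds in both cases.

The general case follows by taking tensor products. If $P_i$ and $P_i'$ are orthogonal projections, then
$$\sum_i(I-P_i\otimes P_i')\ge\sum_i(I-P_i)\otimes I.$$
On the $j$th Wiener chaos of $b$, conditional expectation acts as the $j$th tensor power of its action on linear functions; compare Goodman and Sokal [13]. This proves (6.5) for all functions of $b$. Now decompose $L^2(\tilde\nu)$ orthogonally according to which independent factors are centered and which are constant. The conditional expectations preserve the summands and act as tensor products. Every nonconstant summand has a centered factor, so (6.5) follows.

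For $|g|\le1$, each variance term in (6.5) is an infimum of $E(g-g')^2$ over constant or $\mathcal C_i$-measurable $g'$ with $|g'|\le1$. Hence (6.5) transfers to $\nu_t$, with $C$ doubled and a negligible error. Apply it to $g=E_{\nu_t}[f\mid\chi,r]$, regarded as a function of $(\chi,b)$ and extended by zero.

Given $(\chi,r)$, the $K$ groups $(x_y:\chi_y=j)$ are independent under $\nu_t$. The law of the groups other than $i$ and $i+1$ depends only on $\mathcal C_i$. Therefore $E[E[f\mid\mathcal G_i]\mid\chi,r]$ is $\mathcal C_i$-measurable, and Jensen's inequality gives $E\operatorname{var}(g\mid\mathcal C_i)\le V_i(t)$.

Finally, the Efron–Stein inequality for the $K$ groups gives $E\operatorname{var}(f\mid\chi,r)\le2\sum_iV_i(t)$. Adding this to the bound for $\operatorname{var}(g)$ proves the lemma. ∎

### 6.4. Removing the Cuts

**LEMMA 6.4.** *Under the hypothesis of Proposition 6.1,*
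$$\sum_iE_tV_i(t)\le CB\,\mathcal D(f)+2K\eta+(1+B)\,\mathrm{neg}.$$

*Proof.* Fix $i$. Let $\nu'$ be the measure with the cuts $t_j$, $j\ne i$, and put $f_i=E_{\nu'}[f\mid\mathcal G_i]$. This function involves neither $r_i$ nor $t_i$. Summing over $r_i$ and using Lemmas 3.2(b) and 3.3, we get
$$V_i(t)\le E_{\nu_t}(f-f_i)^2=(1+o(1))\,E_{\nu'}\big[1_G\,\phi(t_i)(f-f_i)^2\big]+\mathrm{neg}.$$
By Proposition 3.4, the average of this over $t_i$ is at most
$$2E_{\nu'}\operatorname{var}_{\nu'}(f\mid\mathcal G_i)+\mathrm{neg}.$$

Condition $\nu'$ on $\mathcal G_i$. The $n'$ letters with levels in $(t_{i-1},t_{i+1}]$ fill a known interval of positions. Let $k'$ be the number of them that lie in $(r_{i-1},r_{i+1}]$. The arrangement of the $n'$ letters is weighted by $q^{T(u_{i-1},u_{i+1})}$. After renaming the letters, its law is exactly $\pi_{n',k'}$.

The proof of the estimates (6.4) applies equally to $\nu'$, and $3/(2K)\le t_{i+1}-t_{i-1}\le5/(2K)$. So, outside an event of negligible probability, $k'\le7k/K^2$ and $n'\ge n/K$, and the interval of positions is contained in
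$$U_i=\{j:|j-in/K|\le2n/K\}.$$
The induction hypothesis gives
$$E_{\nu'}\operatorname{var}_{\nu'}(f\mid\mathcal G_i)\le\frac{BK}n\sum_{j,j'\in U_i}E_{\nu'}(\nabla_{jj'}f)^2+\eta+\mathrm{neg}.$$

Average over the remaining levels. By (6.2) and Proposition 3.4, each $E_{\nu'}$ on the right may then be replaced by $2E_\mu$, with a negligible error. Since $|U_i|\le5n/K$, inequality (5.2) bounds the resulting main term by $CB\sum_{j\in U_i}\mathcal D_j(f)$. Each position lies in at most five of the $U_i$. Summing over $i$ completes the proof. ∎

Lemmas 6.2, 6.3, and 6.4 together prove Proposition 6.1.

## 7. FINAL REMARKS

The exponent 2 is established here for warm starts. For the worst starting state, the results place the mixing time only between $n^{2-o(1)}$ and order $n^9\log n$. The lower bound holds for most starting states, but the proof does not cover the identity in particular.

We expect $n^{2+o(1)}$ steps to suffice from every state. The obstacle in Section 6 is the set of permutations with many competing long paths. It has negligible measure, but $\phi$ can be large on it.

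The parameter $\theta$ has been fixed throughout. At $\theta=1$, order $n\log n$ steps suffice [11]. It would be interesting to find how fast $\theta$ must tend to 1 for this rate to persist. The case $\theta>1$, which favors short increasing subsequences and is also used in [3], is not covered by these methods.
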